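# Eliciting a Quantile from a Manager: A Short Proof of Thomson's Characterization

Claude

*Autonomous unpublished manuscript*

A center wishes to learn the output level that a firm will fall short of with a given probability r. The manager alone knows the density of output. He announces a level x, output y is observed, and he is paid H(x, y). Weitzman [11] studied a piecewise linear bonus under which the desired quantile maximizes the expected payment. Thomson [10] determined all the schemes with this property, assuming neither continuity nor differentiability of H.

This note gives a short proof of Thomson's result, under no additional assumptions. The characterization concerns positive announcements and holds for almost every output. The announcement zero is never truthful, and an example in Part II shows that the necessity half of the statement cannot extend to it.

The familiar short proofs are for a different theorem. Saerens [7] and Gneiting [1] differentiate the scheme, and recent work still quotes the result in this smooth form [3]. Schervish, Kadane and Seidenfeld [8] work with unrestricted distributions and certain subfamilies of them. Once mass points are allowed, H can be probed at individual outputs, which Thomson's densities cannot do. Steinwart et al. [9] treat general statistics with heavier functional-analytic tools, and Grant and Gneiting [2] review Thomson's own characterization. I have not had the full texts of [2] and [8], so the step-by-step comparison below is with [10].

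The proof rests on one observation. The gain from changing an announcement is trapped between two step functions, and these agree except between the two announcements. Such bounds leave room for only one scheme, up to a payment that depends on output alone.

Three ingredients are borrowed. Testing with densities concentrated on two sets comes from [10]. Relating changes in payment to a multiple of the function $W_x$ below is the principle of Osband [6], used here for finite differences, as Lambert and Shoham [4] do for finitely many answers. Adding two opposite incentive constraints and then refining a partition is the standard route to payoff equivalence in mechanism design; see Myerson [5].

Part I contains the whole proof. Part II examines the role of the hypotheses.

## I. Derivation of the schemes

Fix $0<r<1$. Announcements and outputs lie in $(0,\infty)$. A scheme is a real-valued function H such that each $H_x=H(x,\cdot)$ is Lebesgue measurable. Throughout, "a.e." refers to the output, and the null set may depend on the announcements involved.

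Call a density f *admissible* if it is everywhere positive and the expected payment

$$p(x)=\int_0^\infty H(x,y)f(y)\,dy$$

converges absolutely for every x. We assume that at least one density is admissible. The distribution function F of such a density takes the value r at exactly one point $x^*$. The scheme *elicits the quantile* if $x^*$ maximizes p for every admissible f.

Put

$$W_x(y)=\begin{cases}r-1&\text{if } y\le x,\\ r&\text{if } y>x.\end{cases}$$

Then $\int W_{x^*}f=0$, and $W_a-W_b=\mathbf 1_{(a,b]}$ when $a<b$. Any function of the form $S_x(y)=[A(x)+B(y)]\,W_x(y)$ satisfies, for all a and b,

$$S_b-S_a=[A(b)-A(a)]\,W_b+[A(a)+B]\,(W_b-W_a).\tag{1}$$

In Steps 1 to 3, H is assumed to elicit the quantile.

**Step 1.** *For all a and b there is a real number $\lambda(a,b)$ such that $H_b-H_a\le\lambda(a,b)\,W_a$ a.e.*

*Proof:* Write $D=H_b-H_a$. Take an admissible f, and rescale it on each side of a so that $F(a)=r$. Let $U\subset(0,a]$ and $V\subset(a,\infty)$ have positive measure, and let $f_U$ and $f_V$ be f conditioned on these sets. For $0<\varepsilon<1$ the density

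$$\varepsilon f+(1-\varepsilon)\,[\,r f_U+(1-r)f_V\,]$$

is admissible and has quantile a. The mean of D under it is therefore at most zero. Letting $\varepsilon\to0$,

$$r\int Df_U+(1-r)\int Df_V\le0 .$$

Taking suprema over U and V gives $rs+(1-r)t\le0$, where s and t are the essential suprema of D on $(0,a]$ and $(a,\infty)$. Neither is $-\infty$, so both are finite. With $\lambda=t/r$ we have $t=\lambda r$ and $s\le\lambda(r-1)$, which is the claim. ∎

**Step 2.** *There is a non-decreasing function g such that, for all a and b,*

$$[g(b)-g(a)]\,W_b\;\le\;H_b-H_a\;\le\;[g(b)-g(a)]\,W_a\quad\text{a.e.}\tag{2}$$

*Proof:* Step 1, applied to both $(b,a)$ and $(a,b)$, gives

$$-\lambda(b,a)\,W_b\;\le\;H_b-H_a\;\le\;\lambda(a,b)\,W_a\quad\text{a.e.}$$

Above both announcements $W_a=W_b>0$, and below both $W_a=W_b<0$. Hence $-\lambda(b,a)=\lambda(a,b)$.

In particular, $H_b-H_a=r\lambda(a,b)$ a.e. above both announcements. Evaluating $H_b-H_a=(H_b-H_1)-(H_a-H_1)$ at large outputs therefore gives $\lambda(a,b)=g(b)-g(a)$, where $g=\lambda(1,\cdot)$. This proves (2).

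For $a<b$, the upper bound in (2) minus the lower bound is $[g(b)-g(a)]\mathbf 1_{(a,b]}$. So $g(b)\ge g(a)$. ∎

**Step 3.** *There is a measurable function h such that, for every x,*

$$H(x,y)=h(y)+[g(x)-g(y)]\,W_x(y)\quad\text{a.e.}\tag{3}$$

*Proof:* Let $S_x(y)=[g(x)-g(y)]\,W_x(y)$, and let $a<b$. By (1),

$$S_b-S_a=[g(b)-g(a)]\,W_b+[g-g(a)]\,\mathbf 1_{(a,b]} .$$

Since g is non-decreasing, $S_b-S_a$ also lies between the two bounds in (2). Thus $K=H-S$ satisfies

$$|K_b-K_a|\le[g(b)-g(a)]\,\mathbf 1_{(a,b]}\quad\text{a.e.}$$

Cut $[a,b]$ into n equal pieces, apply this inequality to each, integrate, and add. The increments of g telescope, leaving

$$\int_0^\infty|K_b-K_a|\,dy\;\le\;\frac{b-a}{n}\,[g(b)-g(a)] .$$

As n is arbitrary, $K_b=K_a$ a.e. Take $h=K_1$. ∎

Thomson describes the schemes by four functions $A_1,A_2,B_1,B_2$, the last two measurable. Writing $A=A_2-A_1$ and $B=B_2-B_1$, his conditions are that for every x,

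$$H(x,y)=\begin{cases}A_1(x)+B_1(y)&\text{for a.e. } y\le x,\\ A_2(x)+B_2(y)&\text{for a.e. } y>x,\end{cases}\tag{4}$$

$$rA_1(x)+(1-r)A_2(x)=k,\quad\text{a constant},\tag{5}$$

$$A(x)+B(y)\ge0\ \text{ for a.e. } y<x,\qquad A(x)+B(y)\le0\ \text{ for a.e. } y>x.\tag{6}$$

He writes (6) in the equivalent form $-M^*(x,x_2)\ge A(x)\ge-m^*(x_1,x)$ for $x_1<x<x_2$. Here $m^*$ and $M^*$ are the essential infimum and supremum of B on the indicated intervals.

Every scheme (3) with g non-decreasing meets these conditions. Indeed, the choice

$$A_1=(r-1)g,\qquad A_2=rg,\qquad B_1=h+(1-r)g,\qquad B_2=h-rg\tag{7}$$

gives (4), with $k=0$ and $A(x)+B(y)=g(x)-g(y)$. Only sufficiency remains.

**Step 4.** *If (4), (5) and (6) hold, then for every admissible f and every x,*

$$p(x^*)-p(x)=\int_{\min(x,x^*)}^{\max(x,x^*)}|A(x)+B(y)|\,f(y)\,dy\;\ge\;0.\tag{8}$$

*Proof:* By (4) and (5),

$$H_x=k+rB_1+(1-r)B_2+[A(x)+B]\,W_x\quad\text{a.e.}$$

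Identity (1) then gives

$$H_{x^*}-H_x=[A(x^*)-A(x)]\,W_{x^*}+[A(x)+B]\,(W_{x^*}-W_x)\quad\text{a.e.}$$

The first term has mean zero under f. The second vanishes except between x and $x^*$, where by (6) it equals $|A(x)+B|$ a.e. ∎

The four steps yield the result.

**Proposition** (Thomson). *Let H be a scheme on $(0,\infty)^2$ with at least one admissible density. The following are equivalent:*

*(i) H elicits the quantile;*

*(ii) H has the form (3), with g non-decreasing and h measurable;*

*(iii) H satisfies (4), (5) and (6).*

*When B is continuous, (6) holds if and only if B is non-increasing and $A(x)+B(x)=0$ for all x.*

*If (iii) holds with B strictly monotone, then $x^*$ is the only best announcement. In the form (ii), uniqueness holds for every admissible density exactly when g is strictly increasing.*

*Proof:* Steps 1 to 3 give (i) ⇒ (ii), the substitution (7) gives (ii) ⇒ (iii), and Step 4 gives (iii) ⇒ (i).

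If B is continuous, the two inequalities in (6) extend to all $y\le x$ and all $y\ge x$ respectively. At $y=x$ they give $A(x)=-B(x)$, and they then say that B is non-increasing. The converse is immediate.

If B is strictly monotone, $A(x)+B(y)$ vanishes for at most one y, so (8) is positive for $x\ne x^*$. This applies to $B=-g$ when g is strictly increasing. If instead $g(a)=g(b)$ for some $a<b$, take an admissible density with quantile a. By (8), announcing b costs nothing. ∎

**Remark**

Thomson requires expected payments to exist for all densities, which is more than is used here. The half-line also plays no special role. The same proof works on any open interval, including Weitzman's whole line, with any interior point in place of 1.

## II. Scope of the characterization

**1) The announcement zero.**

Thomson lets the manager announce 0. Steps 1 to 3 still describe $H_x$ for every $x>0$. If (4) to (6) also hold at $x=0$, then so does Step 4, and the manager gains nothing by announcing 0.

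These conditions are not necessary at 0, however. Take $h=0$ and $g(x)=\arctan x$, define H by (3) for all $x\ge0$, and then subtract $e^{-y}$ from $H(0,y)$. The scheme is bounded. Only a false announcement has been made worse, so $x^*$ remains the unique best one for every positive density. Yet

$$H(1,y)-H(0,y)=rg(1)+e^{-y}\qquad(y>1),$$

whereas (4) would make this difference a.e. constant. The necessity statement in [10] must therefore be read for positive announcements.

**2) Other families of densities.**

The proof of necessity uses densities only in Step 1, and the proof of (8) does not use positivity. So (i), (ii) and (iii) remain equivalent for each family below, where (i) now means that every solution of $F(x)=r$ is a best announcement.

a) *All densities with absolutely convergent expected payments, provided one is positive.* Nothing changes.

b) *The bounded densities with compact support in $(0,\infty)$, provided each $H_x$ is locally integrable.* In Step 1, take U and V bounded away from 0 and ∞, take $f_U$ and $f_V$ uniform on them, and set $\varepsilon=0$. The suprema over such sets are still s and t.

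**3) Continuous schemes.**

Suppose that H is jointly continuous and satisfies (ii). Then $H(b,y)-H(a,y)=r[g(b)-g(a)]$ for every $y>\max(a,b)$, so g is continuous. The functions S and K of Step 3 are then continuous too, and $K_a=K_b$ holds everywhere. Hence $K(x,y)=K(y,y)=H(y,y)$, that is,

$$H(x,y)=H(y,y)+[g(x)-g(y)]\,W_x(y)\qquad\text{for all } x,y .$$

Together with 2b, this gives the "generalized piecewise linear" form of [1] and [7] without assuming any derivative.

**Remark**

In [10], each of three facts has its own sequences of test densities:

- payment differences are constant outside the two announcements (Step 2 there);
- the balance condition (5) holds (Step 4 there);
- the inequalities (6) hold (Step 5 there).

A further step pieces the separable form together from bounded intervals. Here a single test produces (2). The subdivision then compares H with an explicit scheme, so nothing has to be pieced together, and Thomson's three conditions follow by substitution.
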